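# Rates of Convergence for Incentive Constrained Dynamic Programming at Almost Every Constraint Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rustichini showed that the value of a dynamic program with an incentive constraint is the largest fixed point of a monotone operator, and the pointwise limit of its iterates. The operator is not a contraction, and his theorem gives neither a rate nor uniqueness. We study both questions as a scalar *level* varies, for instance a constant added to the outside option in a discounted model. Spaces are compact metric, utility is bounded, the data are semicontinuous, and no convexity is assumed.

Suppose that the state space is finite, or that transitions have uniformly bounded densities and the problem is feasible from every state. Then at almost every level the iterates converge geometrically in mean, and the value function is a locally unique, stable fixed point. When states lie in a $d$-dimensional cube and nearby states can imitate each other at a proportional cost, the mean error after $k$ iterations is $O(k^{-1/d})$ at almost every level. We also give a bound that holds at every level, relative to a slightly relaxed problem. Examples show that these rates cannot be improved.

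## 1 Introduction

In an incentive constrained problem a plan is admissible only if its continuation value never falls below an outside option, which may depend on the current state and action. Rustichini [10, Theorem 3.6] solved such problems on the original state space. The value function $J^*$ is the largest fixed point of a modified Bellman operator $T$, and the iterates of $T$ decrease to it from the unconstrained value.

He also pointed out what is lost. Even with discounting $T$ is not a contraction, and its fixed point is not unique. The theorem does not say how many iterations are needed, or whether a small error can send the iteration to a lower fixed point.

We show that much of this can be recovered. We work on compact metric spaces with bounded utility and semicontinuous data, and place the problem in a family indexed by a real level $\lambda$. In a model with discount factor $\beta$, one may take the outside option at level $\lambda$ to be $D+\beta\lambda$. Let $\phi(\lambda)$ be the mean over states of the value at level $\lambda$, with $-\infty$ counted as $-1$. Our main result, theorem 3.3, has the following consequences.

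Suppose first that transition densities are bounded by $M$, and consider levels at which the problem is feasible from every state. At almost every such level the iterates converge in mean at any geometric rate larger than
$$\frac{\beta+M|\phi'(\lambda)|}{1+M|\phi'(\lambda)|}.$$
They do so from every starting function above $J^*-\delta$, for some $\delta>0$, and $J^*$ is the only fixed point in that region. On a finite state space the feasibility condition is not needed.

Suppose next that states lie in a $d$-dimensional cube, that transitions are arbitrary, and that nearby states can imitate each other at a cost proportional to their distance. At almost every level the mean error after $k$ iterations is $O(k^{-1/d})$. At every level, $O(\epsilon^{-d-1})$ iterations place the iterate between $J^*$ and $\epsilon$ plus the value of the problem relaxed by $\epsilon$. Both exponents are sharp, and local uniqueness can fail on a whole interval of levels.

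If the relaxation may also displace the state slightly, a bound of the last kind needs neither discounting nor continuity of payoffs. After an ordinal change of utility, it covers every problem in Rustichini's theorem whose spaces are second countable and whose outside option is jointly lower semicontinuous.

Much of the later literature uses convexity or lotteries. This includes the multiplier methods of Marcet and Marimon [7] and Pavoni, Sleet and Messner [8], and the approaches of Bloise and Siconolfi [4] and Shen, Kübler and Zhou [11]. In a nonconvex model these methods generally compute the value of a convexified problem. Zhang, Cheng and Conitzer [15] use concavity to solve finite models with lotteries and a participation constraint in time polynomial in $\log(1/\epsilon)$. The noncontractive theory of Peng, Stachurski and Yang [9] assumes globally stable policy operators, which fails here because $-\infty$ is always a fixed point.

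The closest quantitative result we know is that of Gan and Mandal [6]. For finite discounted models with lotteries and one constraint, they count grid points to show that a rounded set iteration stops after $O(\epsilon^{-2})$ steps, with the constraint violated by at most $\epsilon$. Our bound for every level is a relative of that argument. We know of no earlier version of the results for almost every level, or of the lower bounds.

Several ideas are borrowed. The verification argument is the self-generation of Abreu, Pearce and Stacchetti [1]. Extracting estimates from the almost everywhere differentiability of a monotone function is Struwe's monotonicity trick [14]. Echenique [5] links monotone comparative statics to stability, and judging an algorithm on perturbed data follows Spielman and Teng [13].

### 1.1 An example

In the symmetric version of the resource game of Benhabib and Rustichini [2], the outside option is the payoff from defecting. The value function can be discontinuous even when utility and technology are concave. Lowering the outside option by a constant amounts to fining a defector.

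Consider a version of this game with compact spaces and bounded continuous payoffs, in which the law of the next stock varies continuously and has a uniformly bounded density. Suppose some plan is sustainable from each stock without a fine. Then for almost every positive fine, value iteration converges geometrically in mean and its limit is locally unique.

## 2 A family of incentive constrained problems

The *state space* $S$ and the *action set* $A$ are compact metric spaces. The feasible actions at $s$ form a nonempty set $G(s)$, and $X$ is the graph of $G$. After $x=(s,a)\in X$ the next state has law $q(\cdot|x)$. We write
$$PJ(x)=\int J(s')\,q(ds'|x).$$
In a deterministic model $q(\cdot|x)$ is the point mass at some $F(x)$.

For each *level* $\lambda\in\mathbf R$ there are an *aggregator* $W_\lambda:X\times\mathbf R\to[0,1]$ and an *outside option* $D_\lambda:X\to(-\infty,+\infty]$. An aggregator given only for continuation values $y\in[0,1]$ is extended by replacing $y$ with the nearest point of $[0,1]$.

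A *plan* chooses $a_i\in G(s_i)$ as a Borel function of $(s_0,\dots,s_i)$. Put $x_i=(s_i,a_i)$, and let $E_i$ denote integration over $s_{i+1}$ with respect to $q(\cdot|x_i)$. The *continuation utility* $U_i$ is the limit in $n$ of
$$U_i^0=1,\qquad U_i^{n+1}=W_\lambda(x_i,E_iU^n_{i+1}).$$
Under assumption (A.1) below these functions decrease in $n$, and $W_\lambda$ is right continuous in $y$. Hence $U_i=W_\lambda(x_i,E_iU_{i+1})$. In a discounted model this is the usual utility.

**Definition 2.1** *A plan is incentive compatible from $s$ at level $\lambda$ if, when $s_0=s$, almost surely $U_i\ge D_\lambda(x_i)$ for all $i$. The value $J^*_\lambda(s)$ is the supremum of $U_0$ over such plans, and is $-\infty$ if there is none.*

It is convenient to merge the aggregator and the constraint:
$$Z_\lambda(x,y)=\begin{cases}W_\lambda(x,y)&\text{if } y>-\infty \text{ and } W_\lambda(x,y)\ge D_\lambda(x),\\-\infty&\text{otherwise.}\end{cases}$$

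### 2.1 Assumptions

**Assumption 2.2** (A.1) *$X$ is closed and $q$ is weakly continuous. $W$ is upper semicontinuous in $(\lambda,x,y)$ and nondecreasing in $y$. $D$ is lower semicontinuous in $(\lambda,x)$.*

It follows that $Z$ is nondecreasing in $y$ and upper semicontinuous on $\mathbf R\times X\times\mathbf R$. The next assumption says that lowering the level compensates for a loss of continuation value.

**Assumption 2.3** (A.2) *$Z_\lambda$ is nonincreasing in $\lambda$, and for some $\beta\in[0,1)$,*
$$Z_\lambda(x,y+t)\le Z_{\lambda-t}(x,y)+\beta t\quad\text{for all }\lambda,x,y\text{ and }t\ge0.$$

Let $\rho:S\times S\to[0,\infty]$ be a lower semicontinuous metric, with infinite distances allowed, and let $B(s,\epsilon)$ denote its closed balls. It need not be the metric of $S$. We call $\rho$ *discrete* if distinct states are infinitely far apart.

**Assumption 2.4** (A.3) *If $x=(s,a)\in X$ and $\rho(s,s')\le t<\infty$, there is $x'=(s',a')\in X$ with $q(\cdot|x')=q(\cdot|x)$ and $Z_\lambda(x,y)\le Z_{\lambda-t}(x',y)+t$ for all $\lambda,y$.*

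This is the imitation condition. It follows from (A.2) when $\rho$ is discrete.

**Assumption 2.5** (A.4) *There are a Borel probability $\mu$ on $S$ and a function $N:(0,1)\to[1,\infty)$ such that one of the following holds.*

*(a) $\mu(B(s,\epsilon))\ge1/N(\epsilon)$ for all $s$ and $\epsilon$.*

*(b) For all $\epsilon$, we have $Pg\le N(\epsilon)\int f\,d\mu$ whenever $f,g$ are bounded Borel functions, $f\ge0$, and $g(s)\le f(s')$ for all $s,s'$ with $\rho(s,s')\le\epsilon$.*

In case (a) we put $\Lambda=\mathbf R$. In case (b), $\Lambda$ is the interior of the set of levels at which $J^*_\lambda$ is finite everywhere.

The model is *dominated* if $\rho$ is discrete and $N$ is a constant $M$. In case (b) this says exactly that $q(\cdot|x)\le M\mu$ for all $x$. Every model with finitely many states is dominated under case (a), with $\mu$ uniform and $M=|S|$.

#### 2.1.1 Discussion of the assumptions

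If $\rho$ is the metric of $S$, then (A.4)(a) always holds for some $N$: take any $\mu$ with full support. On the unit cube with the maximum norm, $N(\epsilon)=\epsilon^{-d}$.

Case (b) takes advantage of noise. Let $S=[0,1]^d\times\Omega$, and suppose the $\Omega$-marginal of every $q(\cdot|x)$ is at most $M\nu$ for a probability $\nu$. Let $\rho$ be the maximum distance between states with the same $\Omega$-coordinate, and infinite otherwise. Averaging $f$ over a ball gives (b), with $\mu$ the product of Lebesgue measure and $\nu$, and $N(\epsilon)=M\epsilon^{-d}$.

A single problem $(W,D)$ can be made level $0$ of a family in several ways.

*The outside option.* Suppose the problem is *discounted*: $W(x,y+t)\le W(x,y)+\beta t$ for $t\geq0$, with $0<\beta<1$. Take $W_\lambda=W$ and $D_\lambda=D+\beta\lambda$. Then (A.2) holds. Suppose also that $G\equiv A$, that $q$ depends only on the action, and that $W,D$ are uniformly Lipschitz in $s$. Then (A.3) holds for a multiple of the metric of $S$.

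*A toll.* For any aggregator, take $W_\lambda(x,y)=W(x,y-\lambda)$ and $D_\lambda=D$. Then (A.2) holds with $\beta=0$.

*A tolerance.* For any aggregator and any $\rho$, make each $\tilde x=(\tilde s,a)\in X$ an action available at every state $s$. Its transition is $q(\cdot|\tilde x)$ and its aggregator is $W(\tilde x,y-\lambda)$. Its outside option is $D(\tilde x)$ if $\rho(s,\tilde s)\le-\lambda$, and $+\infty$ otherwise. Thus at level $-t$ the state may be displaced by $t$ in each period. Here (A.2) holds with $\beta=0$, and (A.3) is the triangle inequality.

The last construction reaches the problems of [10], provided their spaces are second countable and $D$ is jointly lower semicontinuous. The unconstrained value $J^u$ is upper semicontinuous and solves Bellman's equation [10, section 3.1]. Take an increasing homeomorphism $\psi:[-\infty,\infty]\to[0,1]$, and replace $D$ and $W$ by
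$$\psi(D(x))\quad\text{and}\quad\psi\big(W(x,\min\{\psi^{-1}(y),J^u(F(x))\})\big).$$
Then $U^n_i$ is $\psi$ of the best utility available when the plan must be followed for $n$ periods. By the upper convergence assumed in [10], it tends to $\psi$ of the utility of the plan.

To obtain compactness, add a point at infinity to $S$ and to $A$, and let an action be a pair $(a,s')$ that leads to $s'$. At an original state require $a\in G(s)$ and $s'=F(s,a)$. At infinity allow all pairs, with $W=1$ and $D=0$. Then (A.1) holds, and nothing changes at the original states.

Constraints on the utilities of $n$ other agents also fit, by the promised utilities of Spear and Srivastava [12]. Consider a finite discounted model with physical states $\Omega$. Take $S=\Omega\times[0,1]^n$, and let an action include the next promises. Put $D_\lambda(x)=0$ if all promise keeping and incentive inequalities hold at $x$ with slack at least $\lambda$, and $D_\lambda(x)=+\infty$ otherwise. With $W_\lambda=W$ and $\rho$ as for the product space above, (A.1) to (A.4)(a) hold with $N(\epsilon)=|\Omega|\epsilon^{-n}$.

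### 2.2 A model with one state

A model with one state already shows what can be expected. Let $f$ be a decreasing homeomorphism of $[0,1]$, let $A=[0,1]$ and $0<\beta<1$, and set
$$W(a,y)=(1-\beta)a+\beta y,\qquad D_\lambda(a)=a-\beta f^{-1}(a)+\beta\lambda.$$
The constraint reads $y-a\ge\lambda-f^{-1}(a)$. Let $Ty$ be the largest value of $W(a,y)$ subject to it.

Fix $\lambda\in(0,1)$ and put $a^*=f(\lambda)$. For $y\in(a^*,1]$ the best action is the unique $a\in(a^*,y)$ at which the constraint binds. Therefore
$$\frac{Ty-a^*}{y-a^*}=\frac{\beta+m_y}{1+m_y},\qquad m_y=\frac{a-a^*}{\lambda-f^{-1}(a)}.\tag{2.1}$$
So $a^*<Ty<y$, and lemma 3.2 below gives $T^k1\downarrow a^*=J^*_\lambda$. The number $m_y$ is a difference quotient of $-f$ at $\lambda$. Where $f$ is differentiable, the ratio of successive errors thus tends to $(\beta+|f'(\lambda)|)/(1+|f'(\lambda)|)$.

Now let $E\subset(0,1)$ be any null set. Choose open sets $O_j\supset E$ of measure at most $2^{-j}$, put $w=1+\sum_j\mathbf 1_{O_j}$, and take $f(\lambda)=\int_\lambda^1w\big/\int_0^1w$. Then $f'=-\infty$ on $E$, and the ratio (2.1) tends to $1$ there. Geometric convergence can therefore fail on any prescribed null set of levels in $(0,1)$.

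## 3 The speed of constrained dynamic programming

Assumptions (A.1) to (A.4) are in force from now on.

### 3.1 The operator

Let $\mathcal U$ be the set of upper semicontinuous functions $J:S\to[-\infty,\infty)$ whose finite values form a bounded set. Let $\mathcal U_1$ consist of those whose finite values lie in $[0,1]$. Define
$$T_\lambda J(s)=\max_{a\in G(s)}Z_\lambda\big((s,a),PJ(s,a)\big),\qquad J^{[t]}(s)=\max_{s'\in B(s,t)}J(s').\tag{3.1}$$

The operator displayed in [10, (3.11)] compares $D(s,a)$ with $J(s)$. Ours compares it with the value the action delivers. From the unconstrained value our iterates decrease, so our test is the stricter one and our iterates lie below his. The upper bounds in this paper concern (3.1); the lower bounds on iterates apply to both operators.

**Proposition 3.1** *Let $J,J'\in\mathcal U$ and $t\ge0$.*

*i. $T_\lambda J\in\mathcal U_1$ and $J^{[t]}\in\mathcal U$. The maximum defining $T_\lambda J$ is attained by a Borel function of $s$.*

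*ii. $T_\lambda J$ is nondecreasing in $J$ and nonincreasing in $\lambda$.*

*iii. If $PJ\le PJ'+t$, then $T_\lambda J\le T_{\lambda-t}J'+\beta t$.*

*iv. $(T_\lambda J)^{[t]}\le T_{\lambda-t}J+t$.*

*v. If $J_k\in\mathcal U_1$ decrease to $J$, and $\lambda_k$ is nondecreasing with limit $\lambda$, then $T_{\lambda_k}J_k\downarrow T_\lambda J$.*

**Proof.** By weak continuity $PJ$ is upper semicontinuous. Its finite values are bounded, so $\{PJ>-\infty\}$ is closed. Hence $Z_\lambda(x,PJ(x))$ is upper semicontinuous on $X$. An upper semicontinuous function on a closed subset of a product of compact metric spaces has an upper semicontinuous maximum over sections, attained by a Borel selection [3, Proposition 7.33]. Applying this to $X$ and to $\{\rho\le t\}$ gives *i*.

Points *ii* and *iii* follow from (A.2) and monotonicity in $y$. Point *iv* follows from (A.3).

For *v*, monotone convergence gives $PJ_k\downarrow PJ$. If $PJ(x)=-\infty$, then $PJ_k(x)$ is eventually negative, hence equal to $-\infty$. Otherwise we use the upper semicontinuity of $Z$. In both cases $Z_{\lambda_k}(x,PJ_k(x))\downarrow Z_\lambda(x,PJ(x))$. On the compact set $G(s)$, the maxima of decreasing upper semicontinuous functions converge to the maximum of the limit. ∎

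The stationary plan given by the selection in *i* is called *greedy* for $J$. The next lemma is essentially Rustichini's characterisation, in our stochastic setting.

**Lemma 3.2**

*i. Let $H\in\mathcal U$ satisfy $H\le T_\lambda H$. From each $s$ with $H(s)>-\infty$, a plan greedy for $H$ is incentive compatible and has utility at least $H(s)$. In particular $H\le J^*_\lambda$.*

*ii. $T^k_\lambda1\downarrow J^*_\lambda$, and $J^*_\lambda=T_\lambda J^*_\lambda\in\mathcal U_1$.*

*iii. $J^*_\lambda$ is nonincreasing in $\lambda$, and $J^*_{\lambda-t}\downarrow J^*_\lambda$ as $t\downarrow0$.*

**Proof.** *i.* Let $H(s)>-\infty$, and let $x$ be the greedy pair at $s$. Then $PH(x)>-\infty$, so the process almost surely stays in $\{H>-\infty\}$. Also
$$W_\lambda(x,PH(x))\ge\max\{H(s),D_\lambda(x)\}.$$
For a stationary plan the approximations $U^n$ are functions of the current state. We have $U^0=1\ge H$, and induction gives $U^n\ge H$. Hence $U\ge H$, and $U(s)=W_\lambda(x,PU(x))\ge D_\lambda(x)$.

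*ii.* The functions $J_k=T_\lambda^k1$ decrease to a fixed point, by proposition 3.1.v. By *i* this limit is at most $J^*_\lambda$. Conversely, take an incentive compatible plan. If $U_i\le J_k(s_i)$ almost surely for all $i$, then almost surely
$$U_i=Z_\lambda(x_i,E_iU_{i+1})\le Z_\lambda(x_i,PJ_k(x_i))\le J_{k+1}(s_i).$$
By induction $J^*_\lambda\le J_k$ for all $k$.

*iii.* Monotonicity follows from *ii*. The limit of $J^*_{\lambda-t}$ is a fixed point of $T_\lambda$ by proposition 3.1.v, so it is at most $J^*_\lambda$. ∎

### 3.2 The main theorem

To measure errors in the presence of $-\infty$, write $\bar J=\max\{J,-1\}$ and
$$\Phi(J)=\int\bar J\,d\mu,\qquad\|J-J'\|=\int|\bar J-\bar J'|\,d\mu.$$
The *mean value* and the *condition number* at level $\lambda$ are
$$\phi(\lambda)=\Phi(J^*_\lambda),\qquad L(\lambda)=1+\sup_{t>0}\frac{\phi(\lambda-t)-\phi(\lambda)}{t}.$$

**Theorem 3.3** *Assume (A.1) to (A.4). Let $\lambda\in\Lambda$, $J\in\mathcal U$ and $c=6/(1-\beta)$.*

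1. *If $J^*_\lambda\le J\le1$, $0<\epsilon<1$ and $k\ge2N(\epsilon)/\epsilon$, then at every state*
$$J^*_\lambda\le T^k_\lambda J\le J^*_{\lambda-c\epsilon}+c\epsilon.\tag{3.2}$$

2. *If $J^*_\lambda\le J\le1$, $L(\lambda)<\infty$ and $\epsilon=2^{-n}$ with $n\geq1$, then (3.2) and $\|T_\lambda^kJ-J^*_\lambda\|\le cL(\lambda)\epsilon$ hold as soon as*
$$k\ge3cL(\lambda)\sum_{j=1}^nN(2^{-j}).$$

3. *Suppose the model is dominated and $\phi$ is differentiable at $\lambda$. Put $m=M|\phi'(\lambda)|$, and let*
$$\frac{\beta+m}{1+m}<\theta<1.\tag{3.3}$$
*There are $\delta>0$ and $K<\infty$ such that $\|T^k_\lambda J-J^*_\lambda\|\le K\theta^k$ for all $k\ge1$ and all $J\ge J^*_\lambda-\delta$. Among these $J$, the only fixed point of $T_\lambda$ is $J^*_\lambda$.*

4. *At almost every level $\phi$ is differentiable and $L$ is finite. For $z>0$, the levels with $L>1+z$ have Lebesgue measure at most $4/z$.*

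The unconstrained value is an admissible starting point in claims 1 to 3. By lemma 3.2.iii the right side of (3.2) decreases to $J^*_\lambda$ as $\epsilon\downarrow0$, so claim 1 contains pointwise convergence. Section 2.2 shows that the threshold in (3.3) cannot be lowered, and that the exceptional null set cannot be removed.

**Proof.** We begin with claim 4. The function $\phi$ is nonincreasing with values in $[-1,1]$. It is therefore differentiable almost everywhere, and $L$ is finite wherever it is differentiable.

Let $\nu$ be the Stieltjes measure of $-\phi$, which has mass at most $2$. If $L(\lambda)>1+z$, then $\lambda$ lies in an open interval $I$ with $\nu(I)>z|I|$. By the Hardy–Littlewood inequality on the line, the union of these intervals has measure at most $2\nu(\mathbf R)/z$.

Claims 1 and 2 rest on three lemmata. Claim 3 is treated at the end.

**Lemma 3.4** *Let $J\ge J'$ belong to $\mathcal U_1$, with $J'$ finite in case (A.4)(b). If*
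$$r=N(\epsilon)\big[\Phi(J^{[\epsilon]})-\Phi(J'^{[\epsilon]})\big]<1,$$
*then $PJ\le PJ'^{[2\epsilon]}+r$.*

**Proof.** Put $f=\overline{J^{[\epsilon]}}-\overline{J'^{[\epsilon]}}\ge0$ and $g=\bar J-\overline{J'^{[2\epsilon]}}$. If $\rho(s,s')\le\epsilon$, then $J(s)\le J^{[\epsilon]}(s')$ and $J'^{[\epsilon]}(s')\le J'^{[2\epsilon]}(s)$. Hence $g(s)\le f(s')$.

In case (b) the bars can be dropped, and the assumption gives $Pg\le r$.

In case (a), averaging over $B(s,\epsilon)$ gives $g(s)\le r<1$. If $J(s)$ is finite, then it is nonnegative, and this forces $J'^{[2\epsilon]}(s)$ to be finite. So $J\le J'^{[2\epsilon]}+r$ everywhere. ∎

In the next two lemmata $J_k=T^k_\lambda1$. The first shows that an iteration which makes little progress in the mean has almost solved a relaxed problem.

**Lemma 3.5** *Suppose $\Phi(J_k^{[\epsilon]})-\Phi(J_{k+1}^{[\epsilon]})\le\epsilon/N(\epsilon)$. Then $H=J_{k+1}^{[2\epsilon]}-c\epsilon/2$ satisfies $H\le T_{\lambda-c\epsilon}H$, and therefore $H\le J^*_{\lambda-c\epsilon}$.*

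**Proof.** Put $t=c\epsilon/2$, so that $t=\beta t+3\epsilon$. Since $J_{k+1}\ge J^*_\lambda$ and $\lambda\in\Lambda$, lemma 3.4 applies and gives $PJ_k\le PH+t+\epsilon$. Then
$$\begin{aligned}H+t=(T_\lambda J_k)^{[2\epsilon]}&\le T_{\lambda-2\epsilon}J_k+2\epsilon\\&\le T_{\lambda-3\epsilon-t}H+\beta(t+\epsilon)+2\epsilon\\&\le T_{\lambda-2t}H+t.\end{aligned}$$
The three inequalities use points *iv*, *iii* and *ii* of proposition 3.1, the last together with $3\epsilon\le t$. Now apply lemma 3.2.i. ∎

**Lemma 3.6** *Suppose $\Phi(J_k^{[\epsilon]})\le\phi(\lambda)+\Delta$ with $\Delta>0$. Then for every integer $l\ge k+\Delta N(\epsilon)/\epsilon$,*
$$J_l^{[2\epsilon]}\le J^*_{\lambda-c\epsilon}+c\epsilon.\tag{3.4}$$

**Proof.** The numbers $\Phi(J_j^{[\epsilon]})$ decrease in $j$ and are at least $\phi(\lambda)$. Their $l-k$ successive drops between $k$ and $l$ sum to at most $\Delta$. One of these drops is therefore at most $\epsilon/N(\epsilon)$. Apply lemma 3.5 at that step, and recall that the $J_j$ decrease. ∎

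We return to the theorem. If $J^*_\lambda\le J\le1$, then $J^*_\lambda\le T^k_\lambda J\le J_k$, so it is enough to bound $J_k$. Claim 1 is lemma 3.6 with $k=0$ and $\Delta=2$.

For claim 2, write $L=L(\lambda)$. If (3.4) holds at step $k$ with $2\epsilon$ in place of $\epsilon$, then
$$\Phi(J_k^{[\epsilon]})\le\phi(\lambda-2c\epsilon)+2c\epsilon\le\phi(\lambda)+2cL\epsilon.$$
The bound $\Phi(J_k^{[\epsilon]})\le\phi(\lambda)+2cL\epsilon$ also holds for $\epsilon=1/2$ and $k=0$, since $cL\ge2$. In either case lemma 3.6 gives (3.4) for $\epsilon$ after at most $\lceil2cLN(\epsilon)\rceil\le3cLN(\epsilon)$ further steps.

Summing over $\epsilon=2^{-1},\dots,2^{-n}$ proves (3.2). Applying $\Phi$ to (3.2) gives the bound on the mean error.

Claim 3 follows from the case $\eta=0$ of theorem 4.1 below, whose proof uses only proposition 3.1 and lemmata 3.2 and 3.4. That theorem gives the rate for large $k$. Enlarging $K$ covers the remaining $k\ge1$, where the error is at most $2$. If $J\ge J^*_\lambda-\delta$ is a fixed point, (4.2) gives $PJ=PJ^*_\lambda$. Hence $J=T_\lambda J=T_\lambda J^*_\lambda=J^*_\lambda$ at every state. ∎

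**Corollary 3.7** *Let $N(\epsilon)=M\epsilon^{-d}$ with $d>0$. For almost every $\lambda\in\Lambda$, $\|T^k_\lambda1-J^*_\lambda\|=O(k^{-1/d})$. For each state $s$, the error at $s$ is also $O(k^{-1/d})$ for almost every $\lambda\in\Lambda$ with $J^*_\lambda(s)>-\infty$.*

**Proof.** The sum in claim 2 is $O(\epsilon^{-d})$. For the second statement, combine (3.2) with the almost everywhere differentiability of $\lambda\mapsto\max\{J^*_\lambda(s),-1\}$. ∎

Consider the finite model of section 2.1.1 with one other agent. Claim 1 gives $O(|\Omega|\epsilon^{-2})$ iterations, the order obtained in [6] for a rounded operator. At almost every level, claim 2 reduces the count for the exact operator to $O(L(\lambda)|\Omega|\epsilon^{-1})$.

### 3.3 Sharpness in deterministic models

Let $S=[0,1/4]^d$, let $\rho(s,s')=|s-s'|$ be the maximum distance, and let $\mu$ be normalised Lebesgue measure. A *cube model* is given by a compact set of actions $(p,p',b,z)\in S\times S\times[1/2,1]\times\mathbf R$, all available at every state. We call $p$ the *home* of the action. The action moves the state to $p'$, and
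$$W=\frac{b+y}2-|s-p|,\qquad D_\lambda=\frac{b+z+\lambda}2-|s-p|.$$
The constraint is thus $y\ge z+\lambda$.

These models are deterministic, Lipschitz and discounted with $\beta=1/2$, and the level shifts only the outside option. They satisfy (A.1) to (A.4)(a) with $N(\epsilon)=\epsilon^{-d}$. As before, $J^u$ is the unconstrained value. Put $I=[-3/4,-5/8]$.

**Theorem 3.8** *Let $d\ge1$.*

1. *For each integer $n\ge2$ there is a cube model in which, with $t=1/(16n)$, the inequality $T_0^kJ^u\le J^*_{-t}+t$ fails for every $k\le2n^{d+1}$.*

2. *For each sequence $\omega_k=o(k^{-1/d})$ there are a cube model and infinitely many $k$ such that $\|T^k_\lambda J^u-J^*_\lambda\|\ge\omega_k$ for all $\lambda\in I$.*

3. *There is a cube model in which, for every $\lambda\in I$, $J^*_\lambda$ is a uniform limit of other fixed points of $T_\lambda$.*

**Proof.** *Claim 1.* Put $h=1/(4n)$ and divide $S$ into $n^d$ cubes of side $h$. Arrange their centres in a cycle $p\mapsto p^+$, and mark one centre. The actions are $(p,p^+,b,z)$ with $b\in h\mathbf Z\cap[1/2,1]$. Set $z=b+h$ if $p$ is marked, and $z=b$ otherwise.

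At the centres $J^u=1$. Suppose an iterate at level $0$ is at least $w\in h\mathbf Z\cap[1/2,1]$ at $p^+$. If $p$ is unmarked, the choice $b=w$ makes the next iterate at least $w$ at $p$. If $p$ is marked and $w>1/2$, the choice $b=w-h$ makes it at least $w-h$. So the lower bound falls by $h$ per lap, and $T^k_0J^u$ is finite at the centres for $k\le2n\cdot n^d$.

On the other hand $J^*_{-h/4}\equiv-\infty$. Suppose a plan is incentive compatible at that level, and let $w$ be the largest $b$ it uses. All its continuation utilities are at most $w$. If $b_i=w$, the constraint $U_{i+1}\ge z_i-h/4$ shows that $p_i$ is unmarked, and that
$$w-\frac h4\le U_{i+1}\le\frac{b_{i+1}+w}2-|p_i^+-p_{i+1}|.$$
This forces $b_{i+1}=w$ and $p_{i+1}=p_i^+$. The plan then follows the cycle forever without meeting the marked centre, which is impossible.

*A construction for claims 2 and 3.* For $j\ge1$ let $r_j=4^{-j-1}$. Divide $[r_j,2r_j]^d$ into $n_j^d$ cubes of side $6h_j=r_j/n_j$. Each of their centres is at distance at least $3h_j$ from the origin and from every other centre, of any index.

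All actions will have $z=2b$. We include $(0,0,b,2b)$ for every $b\in[1/2,1]$. The remaining actions lead from a centre of index $j$ to a centre of the same index, with $b\in h_j\mathbf Z\cap[1/2,1]$. The action set is compact.

Let $\lambda\in I$ and $v=-\lambda$. The constraint reads $b\le(y+v)/2$. Repeating an action with home $0$ shows that $J^*_\lambda(s)\ge v-|s|$ and $J^u\ge3/4\ge v$.

An admissible action yields at most $(3y+v)/4-|s-p|$. Taking the maximum over states in $J^*_\lambda=T_\lambda J^*_\lambda$ gives $J^*_\lambda\le v$. Consequently, with continuation $J^*_\lambda$,
$$\text{an admissible action with home }p\text{ yields at most }v-|s-p|\text{ at }s.\tag{3.5}$$
Let $w_j$ be the largest multiple of $h_j$ not exceeding $v$. Since $h_j\le1/96$, both $w_j$ and $w_j-h_j$ lie in $[1/2,1]$.

*Claim 2.* Take $n_j$ even, and list the centres of index $j$ as $p_{j,0},p_{j,1},\dots$. Include the actions leading from $p_{j,i}$ to $p_{j,i-1}$ for $i\ge1$, with all the values of $b$ above. No action has home $p_{j,0}$.

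We show by induction on $i$ that $J^*_\lambda\le w_j-h_j$ on $B(p_{j,i},h_j)$. On this ball, (3.5) shows that an action with any other home yields at most $v-2h_j<w_j-h_j$. An action with home $p_{j,i}$ exists only if $i\ge1$, and then its continuation value is $y\le w_j-h_j$. The constraint gives $b<w_j$, hence $b\le w_j-h_j$. So this action also yields at most $w_j-h_j$.

In contrast, $b=w_j$ is admissible whenever $y\ge w_j$. Induction on $k$, starting from $J^u\ge w_j$, gives
$$T^k_\lambda J^u(s)\ge w_j-|s-p_{j,i}|\quad\text{for }1\le k\le i.$$
Put $k_j=n_j^d/2$. At step $k_j$ the error is at least $h_j/2$ on the $k_j$ disjoint balls $B(p_{j,i},h_j/2)$ with $i\ge k_j$. Hence
$$\|T^{k_j}_\lambda J^u-J^*_\lambda\|\ge k_j(4h_j)^d\,\frac{h_j}2=\frac{r_j}{24}\Big(\frac{2r_j}3\Big)^d(2k_j)^{-1/d}.$$
Choose the $n_j$ increasing, and so large that the right side is at least $\omega_{k_j}$.

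*Claim 3.* Take $n_j=1$, call the centre $p_j$, and include the actions leading from $p_j$ to itself. For any choice of $y_j\in\{w_j,w_j-h_j\}$, put
$$J_y(s)=\max\Big\{v-|s|,\ \sup_j\,(y_j-|s-p_j|)\Big\}.$$
Then $J_y(0)=v$ and $J_y(p_j)=y_j$. Since $0\le v-y_j<2h_j$, the largest admissible $b$ with home $p_j$ is $y_j$. With home $0$ it is $v$. So $T_\lambda J_y=J_y$, and in particular $J^*_\lambda\ge J_w$.

By (3.5), the best action at $p_j$ under $J^*_\lambda$ has home $p_j$. It has $b\le v$, hence $b\le w_j$, and so $J^*_\lambda(p_j)\le w_j$. Thus $J^*_\lambda$ and $J_w$ agree at $0$ and at every $p_j$, and applying $T_\lambda$ shows that they are equal. Lowering the single coordinate $w_j$ gives another fixed point within $h_j$ of $J^*_\lambda$. ∎

## 4 Inexact Iterations

Since $T_\lambda$ is discontinuous, a small error in testing the constraint can change an iterate by a large amount. We allow such errors by considering sequences in $\mathcal U$ with
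$$T_{\lambda+\eta}J_k-\eta\le J_{k+1}\le T_{\lambda-\eta}J_k+\eta.\tag{4.1}$$
In a discounted model with $D_\lambda=D+\beta\lambda$, errors of size $e$ in $W$, $D$ and $PJ_k$ give (4.1) with $\eta=3e/\beta$.

**Theorem 4.1** *Assume (A.1) to (A.4). Let the model be dominated, let $\phi$ be differentiable at $\lambda\in\Lambda$, and let $\theta$ satisfy (3.3). There are $\delta,\eta_0>0$ and $K,k_0<\infty$ with the following property. If $PJ_0\ge PJ^*_\lambda-\delta$ and (4.1) holds with $0\le\eta\le\eta_0$, then for $k\ge k_0$, with $e_k=K(\theta^k+\eta)$,*
$$\|J_k-J^*_\lambda\|\le e_k,\qquad PJ^*_\lambda-e_k\le PJ_k\le PJ^*_\lambda+e_k.\tag{4.2}$$

**Proof.** The value functions at neighbouring levels will serve as barriers. Write $V_t=J^*_{\lambda-t}$, which is nondecreasing in $t\in\mathbf R$. Put
$$\gamma=\frac{\theta-\beta-m(1-\theta)}3,\qquad\alpha=\beta+\gamma.$$
By (3.3), $0<\gamma<1/3$. Also $\alpha+\gamma\le1-\gamma$.

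Choose $\tau\in(0,1)$ so small that $\lambda+\tau\in\Lambda$, that $M[\phi(\lambda-\tau)-\phi(\lambda+\tau)]<1$, and that for $|t|\le\tau$,
$$M|\phi(\lambda-t)-\phi(\lambda-\theta t)|\le[m(1-\theta)+\gamma]\,|t|,\qquad M|\phi(\lambda-t)-\phi(\lambda)|\le(m+1)|t|.\tag{4.3}$$
Set $\delta=\tau/2$ and $\eta_0=\gamma\theta\tau$.

Since $\rho$ is discrete, $J^{[\epsilon]}=J$. Lemma 3.4 therefore gives
$$PV_t\le PV_{t'}+M[\phi(\lambda-t)-\phi(\lambda-t')]\quad\text{for }-\tau\le t'\le t\le\tau.\tag{4.4}$$
Now $\alpha+m(1-\theta)+\gamma=\theta-\gamma\le(1-\gamma)\theta$. So for $0\le t\le\tau$,
$$PV_t+\alpha t\le PV_{\theta t}+(1-\gamma)\theta t,\qquad PV_{-t}-\alpha t\ge PV_{-\theta t}-(1-\gamma)\theta t.\tag{4.5}$$

*One step.* Let $H\in\mathcal U$ and $\eta\le\gamma t$. Then
$$PJ_k\le PH+(1-\gamma)t\ \Longrightarrow\ J_{k+1}\le T_{\lambda-t}H+\alpha t,\tag{4.6}$$
$$PJ_k\ge PH-(1-\gamma)t\ \Longrightarrow\ J_{k+1}\ge T_{\lambda+t}H-\alpha t.\tag{4.7}$$
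Indeed, points *ii* and *iii* of proposition 3.1 give $T_{\lambda-\eta}J_k\le T_{\lambda-t}H+\beta t$ in the first case, and $T_{\lambda+t}H\le T_{\lambda+\eta}J_k+\beta t$ in the second. Both implications then follow from (4.1).

Suppose $\eta/(\gamma\theta)\le t\le\tau$. Apply these implications with $\theta t$ in place of $t$ and $H=V_{\pm\theta t}$. By (4.5) and the fixed point property of $V_{\pm\theta t}$,
$$\begin{aligned}J_k\le V_t+\alpha t\ &\Longrightarrow\ J_{k+1}\le V_{\theta t}+\alpha\theta t,\\J_k\ge V_{-t}-\alpha t\ &\Longrightarrow\ J_{k+1}\ge V_{-\theta t}-\alpha\theta t.\end{aligned}\tag{4.8}$$

*Entry between the barriers.* We have $PJ_0\ge PV_{-\tau}-(1-\gamma)\tau$. So (4.7) gives $J_1\ge V_{-\tau}-\alpha\tau$, and by (4.8) this lower bound persists.

For the upper bound let $R_j=T^j_{\lambda-\tau}1$. Since $J_1\le1+\eta\le R_0+\alpha\tau$, induction with (4.6) gives $J_{j+1}\le R_j+\alpha\tau$. As $R_j\downarrow V_\tau$, we can fix $j$ with $M[\Phi(R_j)-\Phi(V_\tau)]\le\gamma\tau$. Lemma 3.4 gives
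$$PJ_{j+1}\le PV_\tau+(\alpha+\gamma)\tau\le PV_\tau+(1-\gamma)\tau.$$
By (4.6), $J_{k_0}\le V_\tau+\alpha\tau$ for $k_0=j+2$.

*Conclusion.* Put $t_k=\max\{\theta^{k-k_0}\tau,\ \eta/(\gamma\theta)\}$. Induction with (4.8) gives, for $k\ge k_0$,
$$V_{-t_k}-\alpha t_k\le J_k\le V_{t_k}+\alpha t_k.$$
The function $J^*_\lambda=V_0$ lies between the same bounds. By (4.3) and (4.4), both estimates in (4.2) hold with $(2m+4)t_k$ in place of $e_k$. This is at most $K(\theta^k+\eta)$ for a suitable $K$. ∎

Plans that are greedy for iterates from above may violate the constraint. Convergence from below removes this difficulty.

**Corollary 4.2** *Under the hypotheses of theorem 4.1, finitely many iterations at a slightly higher level, followed by subtraction of a constant, produce a function $H$ with the following property. A plan greedy for $T^k_\lambda H$ is incentive compatible at level $\lambda$ from every state where $J^*_\lambda$ is finite. Its loss of utility, integrated against $\mu$ over those states, is $O(\theta^k)$.*

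**Proof.** Choose $\epsilon>0$ with $(m+2)c\epsilon\le\delta$, and iterate from $1$ at level $\lambda+c\epsilon$. Within $\lceil2M/\epsilon\rceil$ steps the hypothesis of lemma 3.5 is met. That lemma gives $H$ with $H\le T_\lambda H$ and $H\ge V_{-c\epsilon}-c\epsilon$. By (4.3) and (4.4), $PH\ge PJ^*_\lambda-\delta$.

The functions $V_{-c\epsilon}$ and $V_0$ are finite at the same states. In case (A.4)(b) both are finite everywhere. In case (a), a state where only one is finite would make their means differ by at least $1/M$, contrary to the choice of $\tau$.

The functions $H_k=T^k_\lambda H$ increase, so each satisfies $H_k\le T_\lambda H_k$. Lemma 3.2.i and theorem 4.1 complete the proof. ∎

## 5 Conclusions

In the models considered here, the speed of value iteration is controlled by the size of the state space and by the sensitivity of the mean value to the level. The mean value is monotone in the level, so this sensitivity is finite almost everywhere. In dominated models this restores geometric convergence, local uniqueness and stability under errors at almost every level in $\Lambda$. Deterministic models on a cube can be much slower, by an amount that depends on the dimension.

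Three limits should be noted. A prescribed level may be exceptional, and then only claim 1 of theorem 3.3 is guaranteed. Under (A.4)(b) we need feasibility from every state. Finally, we count applications of the operator, and not the cost of evaluating it.
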